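# Differential independence of the Mercer features of the limit Sobolev kernel: lower bounds on closed-form feature maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sarazin, Marrel, Da Veiga and Chabridon studied the Mercer expansions of the unanchored Sobolev kernels and left open that of the limit kernel (order $r=\infty$). This paper shows that, for the uniform distribution, the eigenfunctions of the limit kernel and all their derivatives are algebraically independent. Hence none of them is built from elementary functions or from solutions of algebraic differential equations, and a linear differential operator having $n$ of them as eigenfunctions has order at least $n-1$. For an arbitrary reference probability measure, at most one eigenfunction satisfies an algebraic differential equation, and an explicit density attains this bound. For the uniform distribution and each finite order $r\ge2$, the sequence of eigenvalues satisfies no algebraic recurrence.

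**2020 Mathematics Subject Classification.** 12H05, 34L20, 46E22, 47G10.

**Keywords and phrases:** Sobolev kernels, Mercer feature maps, Bernoulli polynomials, differential transcendence.

## 1. Introduction

### 1.1. Sobolev kernels and their features

Let $B_k$ be the Bernoulli polynomials and let $\widetilde B_k:=B_k/k!$. The unanchored Sobolev kernel of order $r$ on $[0,1]$ is $K^r=1+k^r$, where

$$k^r(x,y):=\sum_{k=1}^r\widetilde B_k(x)\widetilde B_k(y)+(-1)^{r+1}\widetilde B_{2r}(|x-y|).$$

These kernels underlie the HSIC-ANOVA sensitivity indices [2]. Their Mercer eigenfunctions, called *features* below, describe the dependence patterns that the indices detect. This led Sarazin, Marrel, Da Veiga and Chabridon [1] to look for explicit Mercer expansions.

For $r=1$, the features are cosines and the eigenvalues are $(j\pi)^{-2}$ [1, 3]. For finite $r\ge2$, the problem is reduced in [1] to a differential equation of order $2r$. It is announced there that no closed form exists, on the ground that the boundary conditions give a non-linear system, but no class of formulas is specified. Finally, $k^r$ converges uniformly to

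$$k^\infty(x,y):=\sum_{k\ge1}\widetilde B_k(x)\widetilde B_k(y).$$

The first shifted Legendre polynomial is shown not to be a feature of this kernel, and its Mercer expansion is left as an open question [1, Section 8.2].

### 1.2. Earlier work on closed forms

A hard-looking eigenvalue problem may still have explicit solutions. The sinc kernel commutes with a second-order differential operator [4], and finite convolution operators with such a property are classified in [5]. For the clamped problem of order six, every second eigenvalue is explicit although the characteristic equation is transcendental [6]. Impossibility therefore needs a proof. The closest spectral results known to me, such as [6] and, for the standard Sobolev norm, [7], give asymptotics and do not exclude formulas.

Several classical ideas are used. Isolating one frequency in an algebraic differential equation goes back to Ostrowski's work on Dirichlet series whose exponents tend to infinity [8]. Here the exponents accumulate at zero. The multiplier in Lemma 4.1 is of Rellich type [9]. For finite $r$, Ax's theorem [10] is applied much as it is to Kepler's equation in [11], and Rosenlicht's theorem [12] as it is to the Lambert function in [13]. Proving from asymptotics that a sequence satisfies no linear recurrence with polynomial coefficients is the method of [14].

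### 1.3. How far can explicit feature maps be obtained?

Three questions arise from [1].

(Q1) *Can the features of $k^\infty$ be written with classical functions, or obtained from a differential equation?* For the uniform distribution, they are differentially independent (Theorem 4.2). Writing $n$ of them takes at least $n$ uses of functions that satisfy no algebraic differential equation. A differential operator having them as eigenfunctions needs order $n-1$.

(Q2) *Does a well-chosen reference measure help, as suggested in [1, Section 2.4.2]?* For $k^\infty$, it can make one feature differentially algebraic, and never two (Theorem 5.1).

(Q3) *In what sense does the closed form fail for finite $r\ge2$?* For the uniform distribution, the eigenvalues satisfy no algebraic recurrence (Theorem 6.1).

### 1.4. Organization of the document

Section 2 recalls the tools. Section 3 determines when kernel mean embeddings are differentially independent. Sections 4, 5 and 6 answer the three questions in turn, and Section 7 concludes. The one long proof is given in Appendix A.

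## 2. Basic reminders

### 2.1. Bernoulli polynomials

Put $t_l:=1/(2\pi il)$ for $l\in\mathbb Z^*$. For $k\ge1$, one has (see [1, Appendix A.1])

$$\widetilde B_k'=\widetilde B_{k-1},\qquad\int_0^1\widetilde B_k=0,\qquad\sup_{[0,1]}|\widetilde B_k|\le\frac4{(2\pi)^k},\qquad\int_0^1e^{2\pi ily}\widetilde B_k(y)\,dy=-(-t_l)^k.\tag{2.1}$$

For $k\ge2$, the series $\widetilde B_k(y)=-\sum_{l\ne0}t_l^ke^{2\pi ily}$ converges absolutely on $[0,1]$. The generating function is

$$G(x,t):=\sum_{k\ge0}\widetilde B_k(x)t^k=\frac{te^{xt}}{e^t-1},\qquad|t|<2\pi.$$

### 2.2. Differential independence

**Definition 2.1.** Meromorphic functions $f_1,\dots,f_n$ on a domain are *differentially independent* if the family of all the derivatives $f_j^{(\alpha)}$, $\alpha\ge0$, is algebraically independent over $\mathbb C$. A function is *differentially algebraic* (DA) if it satisfies a non-trivial polynomial equation in itself and its derivatives.

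The DA functions include the elementary, Bessel, hypergeometric, prolate spheroidal and elliptic functions. The class is closed under field operations, integration, composition and inversion. It does not contain $\Gamma$ or $\zeta$.

The *differential transcendence degree* of a differential field is the largest size of a differentially independent family in it. The following fact is standard [15, Chapter II].

**(D)** Adjoining one function and its derivatives raises this degree by at most one. The degree is unchanged if the function satisfies a non-trivial algebraic differential equation with coefficients in the field.

## 3. Kernel mean embeddings for the limit kernel

For a finite complex measure $m$ on $[0,1]$, let

$$\mu_m(x):=\int k^\infty(x,y)\,dm(y),\qquad\widehat m(l):=\int e^{2\pi ily}\,dm(y).$$

### 3.1. An exponential series

**Lemma 3.1.** *The function $\mu_m$ extends to an entire function, and*

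$$\mu_m''(x)=\sum_{l\ne0}\gamma_l\,\widehat m(l)\,e^{t_lx},\qquad\gamma_l:=\frac{-t_l^3}{e^{t_l}-1}.\tag{3.1}$$

*The coefficients $\gamma_l$ are non-zero and $O(l^{-2})$.*

*Proof.* By (2.1), the series of $k^\infty$ can be differentiated termwise. Expanding $\widetilde B_{k+2}(y)$ in Fourier series gives

$$\partial_x^2k^\infty(x,y)=\sum_{k\ge0}\widetilde B_k(x)\widetilde B_{k+2}(y)=-\sum_{l\ne0}t_l^2\,e^{2\pi ily}\,G(x,t_l).$$

The double series converges absolutely and uniformly on $[0,1]^2$. Integration against $m$ gives (3.1), whose right-hand side is entire. ∎

### 3.2. Isolating a frequency

**Lemma 3.2.** *Let $(v_l)_{l\ne0}$ be an absolutely summable family in $\mathbb C^N$. Assume that $\{v_l:|l|>L\}$ spans $\mathbb C^N$ for every $L$. Then the coordinates of $F(x):=\sum_lv_le^{t_lx}$ are algebraically independent over $\mathbb C$.*

*Proof.* Call a tuple $(l_1,\dots,l_q)$ of distinct non-zero integers *isolated* if, up to order, $\sum_a1/l_a$ has no other representation as a sum of at most $q$ reciprocals of non-zero integers. The empty tuple is isolated.

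If $(l_1,\dots,l_q)$ is isolated, then so is $(l_1,\dots,l_q,l)$ for all large $|l|$. Otherwise, along a sequence $|l|\to\infty$, there is another representation

$$\frac1{l_1}+\dots+\frac1{l_q}+\frac1l=\frac1{l_1'}+\dots+\frac1{l_{q'}'},\qquad q'\le q+1.$$

Pass to a subsequence on which $q'$ is fixed and each $l_a'$ is constant or tends to infinity in modulus. At least one of them is not constant, since the left-hand side varies. In the limit, the reciprocals of the constant ones, at most $q$ in number, add up to $\sum_a1/l_a$. By isolation, the constant ones are $l_1,\dots,l_q$. Exactly one term remains and it equals $1/l$, a contradiction.

Now let $P$ be a polynomial of degree $d\ge1$ on $\mathbb C^N$. Write its top-degree part as $\Lambda(v,\dots,v)$, where $\Lambda\neq0$ is symmetric and $d$-linear. Suppose that $q<d$ and $\Lambda(v_{l_1},\dots,v_{l_q},\cdot,\dots,\cdot)\ne0$. By the spanning assumption, this form remains non-zero after inserting $v_l$, for some arbitrarily large $|l|$. By induction, there is an isolated $d$-tuple with $\Lambda(v_{l_1},\dots,v_{l_d})\ne0$.

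Expand $P(F(x))$ as an absolutely convergent series of exponentials, and let $\tau:=t_{l_1}+\dots+t_{l_d}$. By isolation, only the permutations of the tuple contribute to $e^{\tau x}$. All exponents are purely imaginary, so

$$\lim_{X\to\infty}\frac1{2X}\int_{-X}^XP(F(x))\,e^{-\tau x}\,dx=d!\,\Lambda(v_{l_1},\dots,v_{l_d})\ne0.$$

Thus $P(F)$ is not identically zero. ∎

### 3.3. A criterion for independence

**Proposition 3.3.** *The functions $\mu_{m_1},\dots,\mu_{m_n}$ are differentially dependent if and only if there are polynomials $P_j$, not all zero, such that*

$$\sum_{j=1}^nP_j(l)\,\widehat m_j(l)=0\quad\text{for all large }|l|.\tag{3.2}$$

*Proof.* By (D), the functions $\mu_{m_j}$ may be replaced by $f_j:=\mu_{m_j}''$. Suppose that these satisfy an algebraic relation involving derivatives of order at most $s$. By (3.1),

$$\big(f_j^{(\alpha)}(x)\big)_{j\le n,\,\alpha\le s}=\sum_{l\neq0}v_le^{t_lx},\qquad v_l:=\gamma_l\big(t_l^\alpha\,\widehat m_j(l)\big)_{j,\alpha}.$$

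By Lemma 3.2, some non-zero linear form vanishes on $v_l$ for all large $|l|$. Multiplying this relation by $l^s/\gamma_l$ gives (3.2).

Conversely, after multiplication by a polynomial, (3.2) holds for all $l\ne0$. For $s$ large, $Q_j(t):=t^sP_j(1/(2\pi it))$ is a polynomial, and (3.1) gives $\sum_jQ_j(d/dx)f_j=0$. ∎

A measure on the circle is determined by its Fourier coefficients, so the case $n=1$ reads as follows.

**Corollary 3.4.** *The function $\mu_m$ is DA if and only if $m=p(y)\,dy+c(\delta_1-\delta_0)$, where $p$ is a $1$-periodic trigonometric polynomial and $c$ is a constant. In particular, no section $k^\infty(\cdot,y)$ is DA.*

## 4. The Mercer feature map of the limit kernel

In this section the reference measure is uniform, and $T$ is the integral operator of $k^\infty$. The identity $\langle Tf,f\rangle=\sum_{k\ge1}(\int f\widetilde B_k)^2$ shows that $T$ vanishes only on constants. It therefore has infinitely many positive eigenvalues. If $T\phi=\lambda\phi$ with $\lambda>0$, then

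$$\phi=\sum_{k\ge1}a_k\widetilde B_k,\qquad a_k:=\frac1\lambda\int_0^1\phi\,\widetilde B_k=O\big((2\pi)^{-k}\big).\tag{4.1}$$

### 4.1. Simplicity of the eigenvalues

**Lemma 4.1.** *Every positive eigenvalue of $T$ is simple.*

*Proof.* Let $\phi$ be a real eigenfunction of unit norm. Every polynomial satisfies $h=\sum_{k\ge0}(\int_0^1h^{(k)})\widetilde B_k$. Since $\phi$ has zero mean,

$$\int_0^1\phi h=\lambda\sum_{k\ge1}a_k\int_0^1h^{(k)}.$$

Take $h=(x-1)S_N'$, where $S_N:=\sum_{k=1}^Na_k\widetilde B_k$. For $1\le k\le N$, an integration by parts gives

$$\int_0^1h^{(k)}=(k-1)a_k+S_N^{(k)}(0)=ka_k+\sum_{q=1}^{N-k}\widetilde B_q(0)\,a_{k+q},$$

and the integral is zero for $k>N$. Let $N\to\infty$. Since $\int_0^1(x-1)\phi\phi'=(\phi(0)^2-1)/2$, the Cauchy–Schwarz inequality and (2.1) yield

$$\frac{\phi(0)^2-1}2=\lambda\Big(\sum_kka_k^2+\sum_{q\ge1}\widetilde B_q(0)\sum_ka_ka_{k+q}\Big)\ge\lambda\Big(1-\frac4{2\pi-1}\Big)\sum_ka_k^2>0.$$

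So no eigenfunction vanishes at $0$. An eigenspace of dimension at least two would contain one that does. ∎

### 4.2. Main result

Let $\lambda_1>\lambda_2>\dots>0$ be the eigenvalues and $\phi_1,\phi_2,\dots$ the corresponding features.

**Theorem 4.2.** *For every $n$, the features $\phi_1,\dots,\phi_n$ are differentially independent.*

*Proof.* For an eigenpair as in (4.1), put $A(u):=\sum_{k\ge1}a_ku^k$. This function is holomorphic near $0$ and not identically zero. Write $\widehat\phi(l)$ for the coefficients of the measure $\phi(y)\,dy$. They can be read from $A$ in two ways.

First, (2.1) and (4.1) give

$$\widehat\phi(l)=-A(-t_l).\tag{4.2}$$

Second, the generating function gives

$$\lambda A(u)=\int_0^1\phi(y)G(y,u)\,dy=\frac u{e^u-1}\int_0^1e^{uy}\phi(y)\,dy.$$

Thus $A$ is meromorphic on $\mathbb C$, with at most simple poles at the points $u_l:=2\pi il=1/t_l$, and

$$\operatorname{Res}_{u_l}A=\frac{u_l}\lambda\,\widehat\phi(l)=-\frac{u_l}\lambda\,A(-1/u_l).\tag{4.3}$$

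Let $A_j$ be associated with $\phi_j$, and define

$$\mathcal N:=\Big\{(R_1,\dots,R_n)\in\mathbb C(u)^n:\ \sum_jR_jA_j=0\Big\}.$$

The function $\sum_jR_jA_j$ is meromorphic at $0$, and $-t_l\to0$. Hence $(R_j)$ belongs to $\mathcal N$ as soon as this function vanishes at $-t_l$ for all large $|l|$.

Suppose that the features are differentially dependent. Since $\lambda_j\phi_j=\mu_{\phi_jdy}$, Proposition 3.3 and (4.2) then show that $\mathcal N\ne\{0\}$.

Take $(R_j)\in\mathcal N$. For large $|l|$, each $R_j$ is regular at $u_l$, and taking residues with (4.3) gives

$$\sum_j\lambda_j^{-1}R_j(u_l)\,A_j(-1/u_l)=0.$$

It follows that $(\lambda_j^{-1}R_j(-1/u))_j\in\mathcal N$. The map $u\mapsto-1/u$ is an involution, so applying this twice gives $(\lambda_j^{-2}R_j)_j\in\mathcal N$. By iteration,

$$\sum_{j=1}^n\lambda_j^{-2q}R_jA_j=0\qquad\text{for all }q\ge0.$$

The numbers $\lambda_j^{-2}$ are distinct by Lemma 4.1. The Vandermonde determinant forces $R_jA_j=0$, hence $R_j=0$, for every $j$. Thus $\mathcal N=\{0\}$, a contradiction. ∎

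### 4.3. Two lower bounds

The first bound concerns formulas. Consider a finite list of meromorphic functions on a common domain, starting from $x$ and constants. A new entry is *free* if it comes from earlier ones by a field operation, a derivative, a primitive, or an application $h\mapsto g\circ h$ of a DA function $g$. Any other entry is allowed but is *charged*. Applying $\Gamma$ or $\zeta$ to an earlier entry is an example.

**Corollary 4.3.** *A list containing $n$ distinct features has at least $n$ charged entries.*

*Proof.* If $g$ is DA, its derivatives generate a field of finite transcendence degree. By the chain rule, the same holds for $g\circ h$ over the differential field generated by $h$. By (D), free entries do not raise the differential transcendence degree, and charged entries raise it by at most one. Theorem 4.2 requires it to reach $n$. ∎

In particular, no feature is a polynomial or any other DA function. Moreover, knowing all the other features does not give the remaining one through free operations.

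The second bound concerns the differential approach of [1, Section 6]. No regularity is imposed on the coefficients.

**Corollary 4.4.** *Let $L=\sum_{\alpha=0}^sq_\alpha(x)(d/dx)^\alpha$ on an open interval $I\subset[0,1]$, with $s\ge1$ and $q_s$ nowhere zero. If $n$ distinct features satisfy $L\phi_j=c_j\phi_j$ on $I$ for some constants $c_j$, then $s\ge n-1$. For any $n\ge2$ features, the order $n-1$ is attained on some interval.*

*Proof.* Suppose that $s+2$ features satisfy these equations. If their constants are all equal, the Wronskian of $s+1$ of them vanishes on $I$. Otherwise, consider the determinant with rows $(\phi_j,\dots,\phi_j^{(s)},c_j\phi_j)$. It vanishes on $I$. As a polynomial in the derivatives it is non-zero, because $(y_j)_j$ and $(c_jy_j)_j$ are linearly independent for generic $y$. Both cases contradict Theorem 4.2.

For sharpness, take $s=n-1$ and distinct constants $c_j$, and solve the $n$ linear equations for $q_0,\dots,q_s$. By Cramer's rule, $q_s$ is a quotient of two determinants of the above types. Neither is identically zero, so both are non-zero on some interval. ∎

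A differential operator commuting with $T$ would preserve its one-dimensional eigenspaces. Hence no operator of positive order with the features in its domain commutes with $T$.

## 5. Changing the reference measure

Let $\nu$ be a Borel probability measure on $[0,1]$, and let $K$ be $k^\infty$ or $1+k^\infty$. A feature with eigenvalue $\lambda>0$ is defined on all of $[0,1]$ by $\phi=\lambda^{-1}\int K(\cdot,y)\phi(y)\,d\nu(y)$. For empirical measures, this is the Nyström extension used in [1].

**Theorem 5.1.** *For every $\nu$, two linearly independent features cannot both be DA. The bound is attained: if $\theta:=1/(2\pi)$ and $\nu$ has density proportional to*

$$\frac{\sin\big(2\pi(y-\frac12)\big)}{\sin\big(\theta(y-\frac12)\big)},$$

*then $\sin(\theta(x-\frac12))$ is a feature.*

*Proof.* Suppose that $\phi_1,\phi_2$ are linearly independent DA features. By Corollary 3.4,

$$\phi_j\nu=p_j(y)\,dy+c_j(\delta_1-\delta_0),\qquad p_j(y)=\sum_qp_{jq}e^{2\pi iqy},$$

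with finite sums. The absolutely continuous parts of the identity $\phi_2\cdot(\phi_1\nu)=\phi_1\cdot(\phi_2\nu)$ give

$$\sum_qe^{2\pi iqx}\big(p_{1q}\phi_2(x)-p_{2q}\phi_1(x)\big)=0.$$

By (3.1), each $\phi_j$ is an affine function plus finitely many exponentials, with exponents of modulus at most $1/(2\pi)$. Different values of $q$ therefore involve different exponents, and each bracket vanishes. Linear independence gives $p_1=p_2=0$. Both features are then multiples of $K(\cdot,1)-K(\cdot,0)=B_1$, a contradiction.

For the example, the density is bounded and positive on $(0,1)$, after extension by continuity at $1/2$. Since $-t_1=i\theta$, (2.1) gives

$$\int_0^1k^\infty(x,y)e^{2\pi iy}\,dy=1-G(x,i\theta)=1-\frac{\theta\,e^{i\theta(x-1/2)}}{2\sin(\theta/2)}.$$

Taking imaginary parts shows that $k^\infty$ maps $\sin(2\pi(y-\frac12))\,dy$ to a positive multiple of $\sin(\theta(x-\frac12))$. This measure has total mass zero, so the same holds for $1+k^\infty$. ∎

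## 6. Sobolev kernels of finite order

For finite $r$ and the uniform distribution, each feature is an elementary function of $x$ and of its eigenvalue [1, Eq. (6.1)]. The obstruction must therefore lie in the eigenvalues. Let $\lambda_1\ge\lambda_2\ge\dots>0$ now denote those of $k^r$.

A function is *Liouvillian* if it lies in a field obtained from $\mathbb C(x)$ by successively adjoining algebraic elements, primitives and exponentials of primitives.

**Theorem 6.1.** *Let $2\le r<\infty$.*

*(a) For every $s\ge0$ and every non-zero complex polynomial $P$ in $s+2$ variables,*

$$P(j,\lambda_j,\dots,\lambda_{j+s})\ne0\quad\text{for all large }j.$$

*(b) For large $j$, every second feature satisfies $\phi_j(1-x)=(-1)^{r-1}\phi_j(x)$. No Liouvillian function $F$, meromorphic at infinity, satisfies $\lambda_j=F(j)+O(j^{-N})$ for every $N$ along these indices.*

The proof is in Appendix A. Both statements fail for $r=1$, where $\pi^2j^2\lambda_j=1$.

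**Remark 6.2.** Part (a) excludes every rational expression in $j$ and finitely many sequences satisfying linear recurrences with polynomial coefficients, such as $c^j$, $j!$ or $\sin(cj)$. Indeed, $s+1$ consecutive values of such an expression are rational functions of a number of quantities that does not depend on $s$. They satisfy a polynomial relation once $s$ is large.

## 7. Conclusion

The open question of [1, Section 8.2] has a negative answer within the differentially algebraic functions. The series (3.1) represents each feature of the limit kernel with explicit frequencies, but for the uniform distribution it cannot be replaced by a finite formula in such functions. A change of measure recovers at most one feature. For finite $r\ge2$, Theorem 6.1 proves two precise versions of the impossibility announced in [1].

Some points are not settled here. Formulas involving $\Gamma$ or $\zeta$ are counted by Corollary 4.3 but not excluded. Joint independence of the features is proved only for the uniform distribution. Nothing is claimed about closed forms for an individual eigenvalue, or for the eigenvalues of $k^\infty$.

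## References

[1] G. Sarazin, A. Marrel, S. Da Veiga and V. Chabridon. New insights into the feature maps of Sobolev kernels: application in global sensitivity analysis. Preprint, 2023.

[2] S. Da Veiga. Kernel-based ANOVA decomposition and Shapley effects – Application to global sensitivity analysis. hal-03108628, 2021.

[3] J. Dick, D. Nuyens and F. Pillichshammer. Lattice rules for nonperiodic smooth integrands. *Numer. Math.* 126, 2014.

[4] D. Slepian and H. O. Pollak. Prolate spheroidal wave functions, Fourier analysis and uncertainty I. *Bell System Tech. J.* 40, 1961.

[5] Y. Grabovsky and N. Hovsepyan. On the commutation properties of finite convolution and differential operators I: commutation. arXiv:2107.03016.

[6] A. Böttcher and H. Widom. On the eigenvalues of certain canonical higher-order ordinary differential operators. arXiv:math/0501116.

[7] P. Yang and Z. Zhang. How good are spline spaces for the Kolmogorov $n$-width of a Sobolev ball? arXiv:2611.10371.

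[8] A. Ostrowski. Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Math. Z.* 8, 1920.

[9] F. Rellich. Darstellung der Eigenwerte von $\Delta u+\lambda u=0$ durch ein Randintegral. *Math. Z.* 46, 1940.

[10] J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.

[11] R. Jaoui and J. Kirby. Integration in finite terms and exponentially algebraic functions. arXiv:2510.26248.

[12] M. Rosenlicht. On the explicit solvability of certain transcendental equations. *Publ. Math. IHÉS* 36, 1969.

[13] M. Bronstein, R. M. Corless, J. H. Davenport and D. J. Jeffrey. Algebraic properties of the Lambert $W$ function from a result of Rosenlicht and of Liouville. *Integral Transforms Spec. Funct.* 19, 2008.

[14] P. Flajolet, S. Gerhold and B. Salvy. On the non-holonomic character of logarithms, powers, and the $n$th prime function. *Electron. J. Combin.* 11, 2005.

[15] E. R. Kolchin. *Differential Algebra and Algebraic Groups*. Academic Press, 1973.

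## Appendix A. Proof of Theorem 6.1

Two published results are used, together with the transcendence of $\pi$ and $e^\pi$.

**Ax [10].** *If $y_1,\dots,y_N$ are holomorphic on a domain and no non-trivial rational linear combination of them is constant, then $\mathbb C(y_1,\dots,y_N,e^{y_1},\dots,e^{y_N})$ has transcendence degree at least $N+1$ over $\mathbb C$.*

**Rosenlicht [12].** *Let $y,z$ belong to a Liouvillian extension, without new constants, of a differential field $\mathbb K$ of characteristic zero. If $y'/y=z'$ and $\mathbb K(y,z)$ is algebraic over both $\mathbb K(y)$ and $\mathbb K(z)$, then $y$ and $z$ are algebraic over $\mathbb K$.*

### A.1. Reduction by symmetry

Put $\xi:=\lambda^{-1/(2r)}$. By [1, Theorem 6.3], the features are the non-zero solutions of $\phi^{(2r)}=(-1)^r\xi^{2r}\phi$ with $\phi^{(r)}(0)=\phi^{(r)}(1)=0$ and

$$\phi^{(2r-1-p)}(0)=\phi^{(2r-1-p)}(1)=(-1)^{r+p}\big(\phi^{(p)}(1)-\phi^{(p)}(0)\big),\qquad0\le p\le r-2.$$

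The problem is invariant under $x\mapsto1-x$. It splits into two classes $\beta\in\{1,2\}$, defined by $\phi(1-x)=\epsilon\phi(x)$ with $\epsilon:=(-1)^{r-\beta}$. In class $\beta$, the conditions become

$$\phi^{(r+b)}(0)=2(-1)^b\chi_b\,\phi^{(r-1-b)}(0),\qquad0\le b\le r-1,\tag{A.1}$$

where $\chi_b=1$ if $b\ge1$ and $b\equiv\beta\pmod2$, and $\chi_b=0$ otherwise.

### A.2. The characteristic equation

**Lemma A.1.** *There are rational functions $R_1,R_2$ with algebraic coefficients, real numbers $\theta_1$ and $\theta_2=\theta_1+\pi$, and $c>0$, with the following properties. One has $R_\beta(0)=e^{i\theta_\beta}$. The large values of $\xi$ in class $\beta$ are simple and form a sequence such that*

$$\xi_{\beta,k}=2\pi k+\theta_\beta+o(1),\qquad e^{i\xi_{\beta,k}}=R_\beta(1/\xi_{\beta,k})+O(e^{-ck}).$$

*If $\beta\le r-1$, then $R_\beta(t)/R_\beta(0)=1+\kappa_\beta t^{2\beta+1}+O(t^{2\beta+2})$ with $\kappa_\beta\ne0$.*

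*Proof.* Let $\zeta_q:=ie^{i\pi q/r}$ for $0\le q\le r$. Then $\zeta_0=i$, $\zeta_r=-i$, and the others have negative real part. The solutions of the differential equation in class $\beta$ have the basis $e^{\xi\zeta_qx}+\epsilon e^{\xi\zeta_q(1-x)}$, $0\le q<r$. With $t=1/\xi$, define

$$v(\zeta,t):=\big(\zeta^{r+b}-2(-1)^b\chi_bt^{2b+1}\zeta^{r-1-b}\big)_{0\le b<r},$$

$$\Delta(\zeta,t):=\det\big[v(\zeta,t),v(\zeta_1,t),\dots,v(\zeta_{r-1},t)\big].$$

After scaling its rows, the matrix of (A.1) has columns $v(\zeta_q,t)+\epsilon e^{\xi\zeta_q}v(-\zeta_q,t)$. For $|\operatorname{Im}\xi|\le1$ and $\operatorname{Re}\xi\to\infty$, its determinant is

$$\Delta(i,t)+\epsilon e^{i\xi}\Delta(-i,t)+O(e^{-c\operatorname{Re}\xi}).\tag{A.2}$$

The Vandermonde formula gives $\Delta(\pm i,0)\ne0$. Set $R_\beta(t):=-\epsilon\Delta(i,t)/\Delta(-i,t)$.

For small $t$, let $w_q(t)$ solve $\sum_{q=0}^rw_qv(\zeta_q,t)=0$ with $w_0=1$. Then $R_\beta=\epsilon w_r$. In terms of the moments $M_n:=\sum_qw_q\zeta_q^n$, $n\in\mathbb Z$, this system reads $M_{r+b}=2(-1)^b\chi_bt^{2b+1}M_{r-1-b}$.

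Consider $E(z):=\prod_{q=1}^{r-1}(z-\zeta_q)=\sum_{b=0}^{r-1}E_bz^b$. Its roots lie on the unit circle, in the open left half-plane, and are stable under conjugation. Hence all $E_b$ are positive and $E_0=1$. Computing $\sum_bE_bM_{r+b}$ in two ways gives

$$i^rE(i)+w_r(t)(-i)^rE(-i)=2\sum_{b=0}^{r-1}(-1)^b\chi_bE_b\,t^{2b+1}M_{r-1-b}(t).\tag{A.3}$$

So $w_r(0)$ has modulus one and is the same for both classes. Thus $|R_1(0)|=1$ and $R_2(0)=-R_1(0)$.

At $t=0$, the moments $M_r,\dots,M_{2r-1}$ vanish. Then $M_{r-1}\ne0$, since $r+1$ consecutive moments cannot vanish. The moments obey the linear recurrence with characteristic polynomial $(1+z^2)E(z)$, which gives the formal identity

$$(1+z^2)E(z)\sum_{b\ge0}M_{r-1-b}(0)z^b=M_{r-1}(0).$$

Comparing roots shows that $(1+z^2)E(z)E(-z)=1\pm z^{2r}$. Therefore $M_{r-1-b}(0)=(-1)^bE_bM_{r-1}(0)$ for $b<r$. If $\beta\le r-1$, the right-hand side of (A.3) has the non-zero leading term $2E_\beta^2M_{r-1}(0)t^{2\beta+1}$. This proves the last assertion.

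Finally, apply Rouché's theorem to (A.2). Far out in the strip, the determinant has one simple zero near each $2\pi k+\theta_\beta$ and no other zero. For a corresponding solution, integration by parts gives

$$\xi^{2r}\int_0^1|\phi|^2=\int_0^1|\phi^{(r)}|^2+\sum_{p=0}^{r-2}|\phi^{(p)}(1)-\phi^{(p)}(0)|^2.$$

So $\xi^{2r}$ is real, and these zeros are real. A simple zero has a one-dimensional null space. ∎

The two classes thus alternate. For some integer $j_0$ and all large $k$,

$$\lambda_{j_0+2k}=\xi_{1,k}^{-2r},\qquad\lambda_{j_0+2k+1}=\xi_{2,k}^{-2r}.\tag{A.4}$$

### A.3. Independence of the asymptotic expansions

Let $\beta\le\min(2,r-1)$. By the implicit function theorem, the equation

$$\eta=2\pi x+\theta_\beta-i\log\big(R_\beta(1/\eta)/R_\beta(0)\big)$$

has a solution $\eta_\beta(x)=2\pi x+\theta_\beta+\delta_\beta(x)$, with $\delta_\beta$ holomorphic at infinity and

$$\delta_\beta(x)\sim-i\kappa_\beta(2\pi x)^{-2\beta-1}.$$

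The map $\eta\mapsto\eta+i\log(R_\beta(1/\eta)/R_\beta(0))$ has derivative tending to $1$. Lemma A.1 therefore gives

$$\xi_{\beta,k}=\eta_\beta(k)+O(e^{-ck}).\tag{A.5}$$

**Lemma A.2.** *The functions $x$, $e^{2\pi ix}$ and $\eta_\beta(x+a)$, for $\beta\le\min(2,r-1)$ and $a=0,\dots,s$, are algebraically independent over $\mathbb C$.*

*Proof.* Apply Ax's theorem to $2\pi ix$ and the functions $i\eta_\beta(x+a)$, say $N$ functions in all. Suppose that a rational combination of them is constant, with coefficients $c_{\beta a}$ on the latter. Then $\sum_{\beta,a}c_{\beta a}\delta_\beta(x+a)$ is affine and tends to zero, so it vanishes.

If $(c_{\beta a})_a\ne0$, let $n\ge0$ be the least integer with $\sum_ac_{\beta a}a^n\ne0$. By Taylor's formula, the leading term of $\sum_ac_{\beta a}\delta_\beta(x+a)$ is a non-zero algebraic multiple of $\pi^{-2\beta-1}x^{-2\beta-1-n}$. Since $\pi$ is transcendental, the leading terms of the two classes cannot cancel. All $c_{\beta a}$ are therefore zero, and so is the coefficient of $2\pi ix$.

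Since $e^{i\eta_\beta(x+a)}=e^{2\pi ix}R_\beta(1/\eta_\beta(x+a))$, the field in Ax's theorem is generated by the $N+1$ listed functions. They must be algebraically independent. ∎

Let $Q$ be a non-zero polynomial. By Lemma A.2, $Q(x,(\eta_\beta(x+a))_{\beta,a})$ is a non-zero function, meromorphic at infinity. Together with (A.5), this gives $C,d>0$ such that

$$\big|Q\big(k,(\xi_{\beta,k+a})_{\beta\le\min(2,r-1),\,0\le a\le s}\big)\big|\ge Ck^{-d}\quad\text{for all large }k.\tag{A.6}$$

### A.4. Proof of part (a)

Use (A.4), fix the parity of $j$ and clear denominators. It then suffices to show that a non-zero polynomial in $k$ and the numbers $\xi_{\beta,k+a}$, with $\beta=1,2$ and $0\le a\le s$, is non-zero for all large $k$. For $r\ge3$, this follows from (A.6).

Let $r=2$. In class $2$, the solutions are combinations of $\cos(\xi(x-\frac12))$ and $\cosh(\xi(x-\frac12))$, and (A.1) reads $\phi''(0)=\phi'''(0)=0$. This gives $\tan(\xi/2)=-\tanh(\xi/2)$, so $\theta_2\equiv-\pi/2\pmod{2\pi}$.

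Write $\xi_{2,k}=2\pi k+\theta_2+f$ and $u_k:=e^{-2\pi k-\theta_2}$. The equation becomes $\tan(f/2)=u_ke^{-f}$. Let $f(u)=2u+O(u^2)$ be the holomorphic solution of $\tan(f/2)=ue^{-f}$ near zero, and put $f_a(u):=f(e^{-2\pi a}u)$. Then

$$\xi_{2,k+a}=2\pi(k+a)+\theta_2+f_a(u_k).$$

The functions $f_0,\dots,f_s$ are algebraically independent. To see this, apply Ax's theorem to the $2s+2$ functions $f_a$ and $if_a$. A constant rational combination, differentiated at $0$, gives $\sum_ac_ae^{-2\pi a}=0$ with $c_a\in\mathbb Q(i)$. It is trivial because $e^\pi$ is transcendental. Moreover, $e^{if_a}$ is a rational function of $ue^{-f_a}$. So the $2s+3$ functions $u$, $f_a$ and $e^{f_a}$ generate a field of transcendence degree at least $2s+3$, and they are independent.

The quantity under study is a non-zero polynomial in $k$, the $\xi_{1,k+a}$ and the $f_a(u_k)$. By the independence just proved, its expansion in powers of $u$ has a first non-zero coefficient, which is a polynomial $Q$ in the other variables. For some $n_0$ and $d'$, the quantity therefore equals

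$$u_k^{n_0}\Big(Q\big(k,(\xi_{1,k+a})_a\big)+O(k^{d'}u_k)\Big).$$

By (A.6), it is non-zero for all large $k$. ∎

### A.5. Proof of part (b)

The indices in question are $j_0+2k$, by (A.4). Suppose that $F$ exists. By (A.5), the function $F(j_0+2x)-\eta_1(x)^{-2r}$ decays faster than any power along the integers. It is meromorphic at infinity, so it vanishes. Hence $\eta_1$ is Liouvillian.

Apply Rosenlicht's theorem with $\mathbb K=\mathbb C(x,e^{2\pi ix})$, $z=i\eta_1$ and $y=e^z=e^{2\pi ix}R_1(1/\eta_1)$. One has $y\in\mathbb K(z)$, and $z$ is algebraic over $\mathbb K(y)$ because $R_1$ is not constant. So $\eta_1$ is algebraic over $\mathbb K$, which contradicts Lemma A.2. ∎
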